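# A SHORT PROOF OF THE LAW OF THE LOGARITHM FOR KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Stute's law of the logarithm for kernel density estimators on the line. As in the original theorem, the kernel has bounded variation and compact support, and the density is uniformly continuous and bounded away from zero and infinity on an interval. Of the conditions on the window-widths, only the two growth conditions are used. The proof rests on Doob's inequalities and the central limit theorem for a Poisson process which carries the sample.

*AMS subject classifications.* Primary 62G07, 60F15; secondary 60G55.

*Key words and phrases.* Kernel density estimator, law of the logarithm, Poisson process, maximal inequality.

**Introduction.** Let $\xi_1,\xi_2,\dots$ be independent real random variables with common distribution function $F$. Given a kernel $K$ and window-widths $a_n>0$, the estimator of $f=F'$ studied by Rosenblatt (1956) and Parzen (1962) is

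$$f_n(t)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{t-\xi_i}{a_n}\Big),\qquad t\in\mathbb R .$$

Its bias is a matter of calculus. The probabilistic problem is to find the uniform size of $f_n-\bar f_n$, where $\bar f_n(t)=\mathbb E f_n(t)$.

Nadaraya (1965) proved almost sure uniform consistency. The exact rate is given by Theorem 1.3 of Stute (1982b). Suppose that $K$ has bounded variation and compact support, that $f$ is uniformly continuous and bounded away from $0$ and $\infty$ on an interval $J$, and that $(a_n)_n$ satisfies the conditions $(*)$ below. Then on an interior subinterval of $J$ the maximum of $|f_n-\bar f_n|/\sqrt f$, divided by $(2\ln a_n^{-1}/na_n)^{1/2}$, tends almost surely to $(\int K^2)^{1/2}$.

Stute's proof treats step kernels first and then approximates. It depends on the analysis of the oscillation modulus of the empirical process in Stute (1982a), and on extensions of one of the theorems there and of an inequality for Poisson tails. Deheuvels and Mason (1992) obtained the result from a functional limit law, using the Komlós–Major–Tusnády approximation and large deviations for the Wiener process. Einmahl and Mason (2000) and Giné and Guillou (2002) used Talagrand's inequality and entropy bounds. Mason (2004) and Varron (2008) combined these tools with Gaussian approximation and a functional large deviation principle. The later methods also reach multivariate and functional statements, which we do not consider.

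In this paper the theorem is proved directly. We let $\xi_i$ arrive at the $i$th jump of a Poisson process. The centered sums then have independent increments both in time and in space, and two uses of Doob's inequalities control the supremum over both parameters. We apply this estimate to one finite family, made up of kernels, indicators of short intervals and a constant. The kernels give the exact constant, the indicators fill the gaps between the kernels, and the constant function takes us back to a fixed sample size. Thus the upper bound needs a single union bound. The lower bound follows from the ordinary central limit theorem, after cutting the time axis into equal pieces. Monotonicity of $a_n$ and $na_n$ is not needed. For window-widths lying between two bandsequences, this freedom is already contained in Varron (2008).

The individual devices are classical, and our contribution is the way they are combined. Integration against $dK$ occurs in Nadaraya (1965) and Stute (1982b), and Stute also obtains lower bounds by poissonization. For further work on the oscillation modulus by classical methods see Mason, Shorack and Wellner (1983). The iteration of Doob's inequality is due to Cairoli (1970). Geometric grids of window-widths are used by Einmahl and Mason (2005) and Varron (2008). The passage from the central limit theorem to a tail bound follows de Acosta (1983). The conditioning which ends the lower bound is standard; see Chapter 5 of Mitzenmacher and Upfal (2005).

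**1. Limit theorems.** Let $J=(\alpha,\beta)$, and fix $\varepsilon>0$ such that $J_\varepsilon=(\alpha+\varepsilon,\beta-\varepsilon)$ is nonempty. We assume throughout that

$$f=F'\ \text{ is uniformly continuous on } J,\qquad 0<m\le f\le M<\infty\ \text{ on } J. \tag{1.1}$$

In particular $J$ is bounded. Nothing is required of $F$ outside $J$. Stute calls $(a_n)_n$ a bandsequence if

$$(*)\qquad \text{(i) } a_n\downarrow0,\ na_n\uparrow\infty,\qquad \text{(ii) } \frac{\ln a_n^{-1}}{na_n}\to0,\qquad \text{(iii) } \frac{\ln a_n^{-1}}{\ln\ln n}\to\infty .$$

We assume only (ii) and (iii), which imply $a_n\to0$ and $na_n\to\infty$. Put

$$K_{t,h}(x)=K\Big(\frac{t-x}h\Big),\qquad g_{t,h}=\frac{K_{t,h}}{\sqrt{f(t)}},\qquad b_n=\sqrt{2na_n\ln a_n^{-1}},$$

and for bounded measurable $g$ write $S_n(g)=\sum_{i\le n}g(\xi_i)-n\int g\,dF$. The quantity to be studied is

$$D_n:=\sqrt{\frac{na_n}{2\ln a_n^{-1}}}\ \sup_{t\in J_\varepsilon}\frac{|f_n(t)-\bar f_n(t)|}{\sqrt{f(t)}}=\frac1{b_n}\sup_{t\in J_\varepsilon}|S_n(g_{t,a_n})| .$$

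Call $K$ *normalized* if it is right-continuous, has bounded variation, vanishes outside $[-1,1]$, and satisfies $\int K^2=1$. The general case will be reduced to this one. A normalized kernel can be written as $K(y)=\mu((-\infty,y])$, where $\mu$ is a signed measure on $[-1,1]$ with finite total variation $V$. By (1.1), as $h\to0$,

$$\int g_{t,h}^2\,dF=h\int K^2(y)\,\frac{f(t-hy)}{f(t)}\,dy=h\,(1+o(1))\quad\text{uniformly in } t\in J_{\varepsilon/2}. \tag{1.2}$$

Enlarging the probability space if necessary, let $\tau_1<\tau_2<\cdots$ be the jump times of a Poisson process of rate one, independent of the $\xi_i$. Define

$$Z_s(g)=\sum_{i:\ \tau_i\le s}g(\xi_i)-s\int g\,dF,\qquad s\ge0 .$$

The points $(\tau_i,\xi_i)$ form a Poisson process in the plane with intensity $ds\,F(dx)$ (Kingman (1993), Chapter 5). Hence $Z_s(g)$ is centered and has stationary independent increments in $s$. For fixed $s$, functions with disjoint supports give independent variables. If $|g|\le B$ and $\lambda\in\mathbb R$, then conditioning on the number of summands and applying Taylor's formula gives

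$$\ln\mathbb E\,e^{\lambda Z_s(g)}=s\int(e^{\lambda g}-1-\lambda g)\,dF=\theta\,\frac{s\lambda^2}2\int g^2\,dF,\qquad\text{where } |\ln\theta|\le|\lambda|B. \tag{1.3}$$

We use Doob's inequalities in the following form. If $X_1,\dots,X_N$ is a nonnegative submartingale and $w>0$, then $w\,\mathbb P(\max_i X_i>w)\le\mathbb EX_N$ and $\mathbb E\max_i X_i^2\le4\,\mathbb EX_N^2$. Let

$$Z_T^*(g)=\sup\big\{|Z_s(g1_{(-\infty,x]})|:\ 0\le s\le T,\ -\infty<x\le\infty\big\}.$$

**LEMMA 1.1.** *Let $B,v,T,u>0$. If $|g|\le B$ and $\int g^2\,dF\le v$, then*

$$\mathbb P\big(Z_T^*(g)>u\big)\le8\exp\Big(-\frac{u^2}{2Tv}\big(2-e^{Bu/(Tv)}\big)\Big).$$

PROOF. Put $Y(s,x)=Z_s(g1_{(-\infty,x]})$. By right-continuity and monotone convergence we may restrict $s$ and $x$ to finite sets containing $T$ and $\infty$, respectively. The process $Y$ has centered independent increments in each parameter. So for $\lambda>0$, $\max_xe^{\lambda Y(s,x)}$ is a submartingale in $s$, being a maximum of submartingales, and $e^{\lambda Y(T,x)/2}$ is a submartingale in $x$. The two inequalities of Doob and (1.3) give

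$$\mathbb P\big(\max_{s,x}Y(s,x)>u\big)\le e^{-\lambda u}\,\mathbb E\max_xe^{\lambda Y(T,x)}\le4e^{-\lambda u}\,\mathbb E\,e^{\lambda Z_T(g)}\le4\exp\big(-\lambda u+\tfrac12Tv\lambda^2e^{\lambda B}\big).$$

Take $\lambda=u/(Tv)$, and add the same bound for $-g$. □

**THEOREM 1.2.** *Under* (1.1), (ii) *and* (iii), *if $K$ is normalized, then $\limsup_{n}D_n\le1$ almost surely.*

PROOF. Fix $0<\delta<1$ and put $\rho=1+\delta$. For $h>0$ let $t_j=j\delta h$ and $I_j=(t_j,t_{j+3}]$, $j\in\mathbb Z$. Let $\mathscr G_h$ consist of the functions

$$g_{t_j,h}\quad(t_j\in J_{\varepsilon/2}),\qquad\qquad(3M\delta)^{-1/2}1_{I_j}\quad(I_j\subset J),\qquad\qquad\text{the constant }\sqrt h .$$

There are $B$ and $C$, not depending on $h$, such that for small $h$ this family has at most $C/h$ members, each satisfying $|g|\le B$ and $\int g^2\,dF\le\rho h$. For the kernels this follows from (1.2).

Let $T_n\in[\rho n,\rho^2n)$ and $h_n\in[a_n,\rho a_n)$ be integer powers of $\rho$. For large $n$ put

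$$u_n=\rho\sqrt{2T_nh_n\ln h_n^{-1}}\le\rho^3b_n,\qquad A_n=\Big\{\max_{g\in\mathscr G_{h_n}}Z^*_{T_n}(g)>u_n\Big\}.$$

Apply Lemma 1.1 with $v=\rho h_n$. We have $u_n^2/(2T_nv)=\rho\ln h_n^{-1}$, and $u_n/(T_nv)\to0$ by (ii). Hence, for large $n$,

$$\mathbb P(A_n)\le8C\,h_n^{\delta-o(1)}\le h_n^{\delta/2}(\ln T_n)^{-2},$$

where the last step uses (iii). The event $A_n$ depends on $n$ only through the pair $(T_n,h_n)=(\rho^p,\rho^{-q})$. Each pair belongs to finitely many $n$, and $\sum_{p,q\ge1}p^{-2}\rho^{-q\delta/2}<\infty$. Borel–Cantelli, applied to the distinct pairs, shows that almost surely $A_n$ fails for all large $n$. Also $\tau_n\le T_n$ for all large $n$, by the strong law of large numbers.

The rest of the argument is deterministic. Take such an $n$, with $h_n<\varepsilon/6$, and write $h=h_n$, $Z=Z_{\tau_n}$ and $G(x)=Z(1_{(-\infty,x]})$. Any two points $x,x'\in J_{\varepsilon/2}$ with $|x-x'|\le2\delta h$ lie in a common interval $[t_i,t_{i+3}]\subset J$. Compare both with $t_i$. Since $(3M\delta)^{-1/2}1_{I_i}\in\mathscr G_h$, we get

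$$|G(x)-G(x')|\le2\sqrt{3M\delta}\,u_n\le4\sqrt{M\delta}\,u_n. \tag{1.4}$$

For every $a>0$ we have $K_{t,a}=\int1_{(-\infty,\,t-ay]}\,\mu(dy)$, so Fubini's theorem gives

$$Z(K_{t,a})=\int G(t-ay)\,\mu(dy). \tag{1.5}$$

Now let $t\in J_\varepsilon$, and choose $j$ with $t_j\le t<t_{j+1}$. For $|y|\le1$ the points $t-a_ny$ and $t_j-hy$ belong to $J_{\varepsilon/2}$ and differ by at most $\delta h+(h-a_n)\le2\delta h$. From (1.4), (1.5) and $g_{t_j,h}\in\mathscr G_h$ it follows that

$$|Z(K_{t,a_n})|\le|Z(K_{t_j,h})|+4V\sqrt{M\delta}\,u_n\le\Big(\sqrt{f(t_j)}+4V\sqrt{M\delta}\Big)u_n .$$

Finally, $Z(1)=n-\tau_n$ and $\sqrt h\in\mathscr G_h$, so $|\tau_n-n|\le u_n/\sqrt h$. As $|K|\le V$,

$$|S_n(K_{t,a_n})-Z(K_{t,a_n})|=|\tau_n-n|\,\Big|\int K_{t,a_n}\,dF\Big|\le2MV\sqrt h\,u_n .$$

Add the last two estimates and divide by $b_n\sqrt{f(t)}$. Since $f(t_j)/f(t)\to1$ uniformly in $t$, we obtain

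$$\limsup_{n\to\infty}D_n\le(1+\delta)^3\Big(1+4V\sqrt{M\delta/m}\Big)\quad\text{a.s.}$$

Let $\delta\to0$ along a sequence. □

For the opposite inequality we look at about $1/a_n$ disjoint windows, which are independent in the Poisson model.

**THEOREM 1.3.** *Under* (1.1), (ii) *and* (iii), *if $K$ is normalized, then $\liminf_{n}D_n\ge1$ almost surely.*

PROOF. Fix $0<c<1$, and let $\mathscr N$ be standard normal. Since $c^2<c$ and $\ln\mathbb P(\mathscr N>x)\sim-x^2/2$ as $x\to\infty$, we can fix $z>0$ with $\mathbb P(\mathscr N>cz)>e^{-cz^2/2}$. Put

$$k=k_n=\lceil2z^{-2}\ln a_n^{-1}\rceil,\qquad\sigma_n=\sqrt{na_n/k}.$$

By (ii), $\sigma_n\to\infty$. So (1.2) and (1.3) show that, for any sequence $t=t(n)$ in $J_\varepsilon$, the moment generating function of $Z_{n/k}(g_{t,a_n})/\sigma_n$ converges to that of $\mathscr N$. These variables therefore converge to $\mathscr N$ in distribution. As the sequence was arbitrary, for all large $n$,

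$$\mathbb P\big(Z_{n/k}(g_{t,a_n})>cz\sigma_n\big)\ge e^{-cz^2/2}\qquad\text{for all }t\in J_\varepsilon .$$

The variable $Z_n(g_{t,a_n})$ is a sum of $k$ independent copies of $Z_{n/k}(g_{t,a_n})$, and $kz\sigma_n\ge b_n$. Requiring every copy to exceed $cz\sigma_n$ gives

$$\mathbb P\big(Z_n(g_{t,a_n})>cb_n\big)\ge e^{-ckz^2/2}\ge e^{-z^2/2}a_n^{\,c}. \tag{1.6}$$

For large $n$, choose $N\ge|J_\varepsilon|/(4a_n)$ points $t\in J_\varepsilon$ at mutual distances at least $3a_n$. The corresponding functions $g_{t,a_n}$, say $g_1,\dots,g_N$, have disjoint supports. By independence and (1.6), for large $n$,

$$\mathbb P\big(\max_iZ_n(g_i)\le cb_n\big)\le\exp\big(-Ne^{-z^2/2}a_n^{\,c}\big)\le n^{-2},$$

because $a_n^{c-1}/\ln n\to\infty$ by (iii).

On the event $\{\tau_n\le n<\tau_{n+1}\}$ we have $Z_n=S_n$. This event is independent of the $\xi_i$ and has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Therefore

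$$\mathbb P\big(\max_iS_n(g_i)\le cb_n\big)\le e\sqrt n\;\mathbb P\big(\max_iZ_n(g_i)\le cb_n\big)\le e\,n^{-3/2}.$$

By Borel–Cantelli, almost surely $D_n>c$ for all large $n$. Let $c\to1$ along a sequence. □

Removing the normalization yields the law of the logarithm. The next statement contains Theorem 1.3 of Stute (1982b).

**THEOREM 1.4.** *Let $f$ satisfy* (1.1), *and let $(a_n)_n$ satisfy* (ii) *and* (iii) *of $(*)$. If $K$ has bounded variation and vanishes outside a bounded interval, then almost surely*

$$\lim_{n\to\infty}\sqrt{\frac{na_n}{2\ln a_n^{-1}}}\ \sup_{t\in J_\varepsilon}\frac{|f_n(t)-\bar f_n(t)|}{\sqrt{f(t)}}=\Big(\int K^2(x)\,dx\Big)^{1/2}.$$

PROOF. The function $K(y+)$ differs from $K(y)$ on a countable set only, and $\sum_y|K(y+)-K(y)|$ is at most the total variation of $K$. Almost surely no two observations in $J$ coincide. So for large $n$, replacing $K(y)$ by $K(y+)$ changes $S_n(K_{t,a_n})$ by at most this total variation, for every $t\in J_\varepsilon$. Since $b_n\to\infty$, we may take $K$ right-continuous.

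If $\int K^2=0$, then $K$ now vanishes identically and there is nothing to prove. Otherwise let $K$ vanish outside $[-R,R]$, and replace $K(y)$ and $a_n$ by $K(Ry)$ and $Ra_n$. This preserves (ii), (iii) and the functions $K_{t,a_n}$. It multiplies $b_n$ by $(1+o(1))\sqrt R$ and divides $(\int K^2)^{1/2}$ by $\sqrt R$, so the assertion is unchanged. After multiplication by a constant the kernel is normalized, and Theorems 1.2 and 1.3 apply. □

**2. Bias and higher derivatives.** Two consequences drawn by Stute (1982b), his formulas (2.2) and (3.1), now follow without condition (i). The first concerns the distance from $f$ itself.

**COROLLARY 2.1.** *In addition to the assumptions of Theorem 1.4, let $\int K(y)\,dy=1$ and $\int yK(y)\,dy=0$, let $f$ have a bounded second derivative on $J$, and let $na_n^5/\ln a_n^{-1}\to0$. Then Theorem 1.4 holds with $f$ in place of $\bar f_n$.*

PROOF. For large $n$ and $t\in J_\varepsilon$, Taylor's formula gives

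$$|\bar f_n(t)-f(t)|=\Big|\int K(y)\big(f(t-a_ny)-f(t)\big)\,dy\Big|\le\frac{a_n^2}2\,\sup_J|f''|\int y^2|K(y)|\,dy .$$

The right-hand side is $o\big((\ln a_n^{-1}/na_n)^{1/2}\big)$. □

Theorem 1.4 places no condition on the sign or the integral of the kernel, so it also covers derivatives of $f_n$.

**COROLLARY 2.2.** *Assume* (1.1), (ii) *and* (iii). *Let $K$ have compact support and an $r$th derivative of bounded variation. Then almost surely*

$$\lim_{n\to\infty}a_n^r\sqrt{\frac{na_n}{2\ln a_n^{-1}}}\ \sup_{t\in J_\varepsilon}\frac{|f_n^{(r)}(t)-\mathbb Ef_n^{(r)}(t)|}{\sqrt{f(t)}}=\Big(\int[K^{(r)}(x)]^2\,dx\Big)^{1/2}.$$

PROOF. Apply Theorem 1.4 to the kernel $K^{(r)}$, whose estimator is $a_n^rf_n^{(r)}$. □
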